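# The finite-sample price of Markovian data in instance-optimal policy evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long a Markov trajectory must be before policy evaluation with linear function approximation becomes instance-optimal. For $N$ transitions and mixing time $\tau$, the bound of Li, Lan and Pananjady consists of the asymptotic term $\sigma^2_{\rm Mkv}/N$ and a remainder $\sigma^2_{\rm iid}(\tau/N)^2$. We show that the remainder can be lowered but not removed: already with one feature, the minimax root mean squared error is $\sigma_{\rm Mkv}/\sqrt N+\Theta\big(\sigma_{\rm iid}(\tau/N)^{3/2}\big)$. On a chain with $D$ states, a guarantee with no remainder requires $\Omega(\tau\sqrt D)$ transitions. This order suffices, because the trajectory then contains a long closed loop over which one can average. We also show that the product of mixing time and squared horizon in the known burn-in is necessary. A reweighted variance-reduced temporal difference algorithm attains the corresponding upper bounds for arbitrary features.

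## 1 Introduction

Policy evaluation asks for the discounted value of each state under a fixed policy. When the number of states $D$ is large, one works in the span of a few features, and the usual target is the solution $\bar v$ of a projected Bellman equation. The data are either independent transitions or a single trajectory.

Each observation model has an instance-dependent benchmark, namely the asymptotic mean squared error of least-squares temporal difference learning (LSTD). We write these benchmarks as $\sigma^2_{\rm iid}/N$ and $\sigma^2_{\rm Mkv}/N$. An algorithm is called instance-optimal if it comes within a constant factor of the benchmark once $N$ exceeds an explicit burn-in.

Li, Lan and Pananjady (2023), henceforth LLP, introduced the variance-reduced fast temporal difference algorithm (VRFTD). With independent transitions, it is instance-optimal after a burn-in that does not involve $D$. On a trajectory, their Theorem 4 and the discussion following it show that error $\epsilon$ is reached after

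$$
\underbrace{\frac{\tau\beta}{(1-\gamma)\mu}}_{\text{deterministic error}}+\underbrace{\frac{\tau\varsigma^2}{(1-\gamma)^2\mu}+\tau\Big(\frac{\sigma^2_{\rm iid}}{\epsilon}\Big)^{1/2}+\frac{\sigma^2_{\rm Mkv}}{\epsilon}}_{\text{stochastic error}}\tag{1}
$$

transitions, up to logarithmic factors. Here $\gamma$ is the discount factor, and $\beta,\mu,\varsigma$ describe the features (see Section 2).

The last term of (1) matches a local lower bound of Mou et al. (2021). The third term has no counterpart for independent data. Since $\sigma_{\rm Mkv}/\sigma_{\rm iid}$ can be arbitrarily small, that term can dominate at arbitrarily large sample sizes. This leads to our question:

> *Which of the higher-order stochastic terms in (1) must every estimator pay, and when does a trajectory deliver the error $\sigma^2_{\rm Mkv}/N$ alone?*

### 1.1 Related work

Finite-time bounds for temporal difference (TD) learning on a trajectory go back to Bhandari et al. (2018) and Srikant and Ying (2019); Lee and Orabona (2026) is a recent example. For averaged linear stochastic approximation, Mou et al. (2021) obtained the instance-dependent leading term with a remainder of order $N^{-4/3}$, up to logarithms. Durmus et al. (2025) and Levin et al. (2025) developed this line further. Duan and Wainwright (2022) studied the interaction of mixing and misspecification. The $N^{-2}$ remainder of LLP is the fastest decaying one that we know of for this problem. We know of no earlier lower bound showing that a remainder is needed when the leading term may carry a constant factor.

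Several of our tools are classical.

- For a stationary time series whose spectral density vanishes at the origin, tapered means beat the sample mean and can have variance of order $N^{-3}$ (Vitale, 1973; Adenstedt, 1974). This is the source of our exponent. Those results concern linear estimators and a fixed spectrum. Ours cover all estimators and give the dependence on the mixing time and both variances at every sample size.
- Averaging between visits to a fixed state is the regenerative method (Crane and Iglehart, 1974). We average between visits to any repeated state and use a birthday bound, in the spirit of Kim et al. (2010). The analysis rests on the martingale decomposition of Gordin (1969).
- Our hard rewards resemble potential-based shaping (Ng et al., 1999). Hiding structure in a state space too large for collisions is a standard device, used for approximation factors by Mou et al. (2020).

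### 1.2 Contributions and organization

- **The exact remainder.** We determine the excess of the minimax risk over the asymptotic benchmark up to universal constants (Theorem 1). The correct exponent in the third term of (1) is $1/3$.
- **Lower bounds on the burn-in.** Instance-optimality with no remainder needs $\Omega(\tau\sqrt D)$ transitions (Theorem 2). The second term of (1) is also necessary, even when the features represent the value function exactly (Theorem 3).
- **Algorithm design.** Changing the weights in the recentering step of variance-reduced TD replaces the third term of (1) by $\tau\min\{(\sigma^2_{\rm iid}/\epsilon)^{1/3},\sqrt D\}$. The leading constant can be taken arbitrarily close to one (Theorem 4).

Section 2 sets up the problem. Sections 3 and 4 state the lower and upper bounds, and Section 5 proves them.

### 1.3 Notation

We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $\|x\|_B^2=x^\top Bx$. The Euclidean and spectral norms are denoted by $\|\cdot\|_2$, and total variation distance by ${\rm TV}$. The letters $c,c_0,c_1,c_2$ denote positive universal constants.

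## 2 Background and problem setting

### 2.1 Markov reward processes and linear function approximation

An instance consists of an irreducible aperiodic transition matrix $P$ on $[D]$, rewards $R(s,s')$, a discount factor $\gamma\in(0,1)$, and features $\psi(s)\in\mathbb R^d$. The features form the columns of a matrix $\Psi$ of rank $d$. Let $\pi$ be the stationary distribution and $\Pi={\rm diag}(\pi)$. The value function solves $v^*=r+\gamma Pv^*$, where $r(s)=\mathbb E[R(s,s')\mid s]$.

A parameter $\theta$ represents the vector $v=\Psi^\top\theta$. Put
$$B=\Psi\Pi\Psi^\top,\qquad A=\Psi\Pi(I-\gamma P)\Psi^\top,\qquad \bar\theta=A^{-1}\Psi\Pi r,\qquad \bar v=\Psi^\top\bar\theta .$$
Then $\|v\|_\Pi=\|\theta\|_B$. Let $\beta$ and $\mu$ be the largest and smallest eigenvalues of $B$. Since $P$ is non-expansive in $\|\cdot\|_\Pi$, we have $A=B^{1/2}(I-M)B^{1/2}$ with $\|M\|_2\le\gamma$.

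### 2.2 Observation model and problem statement

We observe $\xi_t=(s_t,s_{t+1},R(s_t,s_{t+1}))$ for $0\le t<N$, along a trajectory with $s_0\sim\pi$. Let $\mathsf d(t)=\max_s{\rm TV}(P^t(s,\cdot),\pi)$. The chain has *mixing time at most* $\tau$, a positive integer, if $\mathsf d(\tau)\le1/4$. In that case $\mathsf d(t)\le2^{-\lfloor t/\tau\rfloor}$ (Levin and Peres, 2017, Section 4.5).

The stochastic TD operator and its mean are
$$\widetilde g(\theta,\xi)=\big(\langle\psi(s)-\gamma\psi(s'),\theta\rangle-R(s,s')\big)\psi(s),\qquad g(\theta)=A(\theta-\bar\theta).$$
As in LLP, let $\varsigma$ be a constant such that, for all $\theta$ and $\theta'$,
$$\mathbb E\|\widetilde g(\theta,\xi)-\widetilde g(\theta',\xi)-A(\theta-\theta')\|_2^2\le\varsigma^2\|\theta-\theta'\|_B^2 .\tag{2}$$
We abbreviate $\kappa=\varsigma^2/((1-\gamma)^2\mu)$.

For a vector-valued function $f(s,s')$ with stationary mean zero, write $f_t=f(s_t,s_{t+1})$ and
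$$\sigma^2_{\rm iid}(f)=\mathbb E\|f_0\|_2^2,\qquad\sigma^2_{\rm Mkv}(f)=\sum_{k\in\mathbb Z}\mathbb E\langle f_0,f_k\rangle .$$
Without an argument, these symbols refer to $\varphi=B^{1/2}A^{-1}\widetilde g(\bar\theta,\xi)$. They then equal the two traces ${\rm tr}\{(I-M)^{-1}\Sigma(I-M)^{-\top}\}$ in LLP, where $\Sigma$ is the i.i.d. or the Markovian noise covariance.

An estimator outputs $\widehat\theta$, and hence $\widehat v=\Psi^\top\widehat\theta$. Given an initial point $v^0$, we call it *$C$-instance-optimal* on a class if every instance in the class satisfies
$$\mathbb E\|\widehat v-\bar v\|_\Pi^2\le\tfrac12\|v^0-\bar v\|_\Pi^2+C\,\frac{\sigma^2_{\rm Mkv}}N .\tag{3}$$
The deterministic error only has to be halved, which makes lower bounds against (3) stronger. In these lower bounds we take $v^0=0$.

We often use the *constant feature* $\psi\equiv1$ with $R=(1-\gamma)f$. In this case
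$$\beta=\mu=1,\qquad\varsigma=0,\qquad\bar\theta=\mathbb Ef,\qquad\varphi=\bar\theta-f.\tag{4}$$

## 3 Lower bounds in the Markovian setting

### 3.1 The exact order of the remainder

Fix $\gamma$. Let $\mathcal C(\tau,\sigma,\nu)$ be the class of constant-feature instances, with any number of states, that have mixing time at most $\tau$, $\sigma_{\rm iid}\le\sigma$ and $\sigma_{\rm Mkv}\le\nu$.

**Theorem 1.** *Let $2\le\tau\le N$, $\sigma>0$ and $0\le\nu\le c_0\sigma\sqrt\tau$. Then*

$$\text{(a)}\qquad \frac\nu{\sqrt N}+c_1\sigma\Big(\frac\tau N\Big)^{3/2}\le\ \inf_{\widehat v}\sup_{\mathcal C(\tau,\sigma,\nu)}\big(\mathbb E\|\widehat v-\bar v\|_\Pi^2\big)^{1/2}\le\frac\nu{\sqrt N}+c_2\sigma\Big(\frac\tau N\Big)^{3/2},$$

$$\text{(b)}\qquad\inf_{\widehat v}\sup_{\mathcal C(\tau,\sigma,\nu)}\Big\{\mathbb E\|\widehat v-\bar v\|_\Pi^2-\tfrac12\|\bar v\|_\Pi^2\Big\}\ge\frac1{12}\Big(\frac\nu{\sqrt N}+c_1\sigma\Big(\frac\tau N\Big)^{3/2}\Big)^2 .$$

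*The lower bounds hold even if $P$ is known and the reward depends only on the current state.*

The proof is in Section 5.2.

Every instance has $\sigma^2_{\rm Mkv}\le15\tau\sigma^2_{\rm iid}$ by Lemma 1, so the condition on $\nu$ only removes a constant factor from its range.

Taking $\nu=0$ in part (b) shows that (3) fails for every $C$ and every $N\ge\tau$. Thus no burn-in depending only on $(\tau,\gamma,\beta,\mu,\varsigma,d)$ makes any estimator instance-optimal. This separates the Markovian model from the i.i.d. model.

The term $\sigma^2_{\rm iid}(\tau/N)^2$ in LLP reflects a real cost of uniform averaging. We check at the end of Section 5.2 that LSTD incurs it on our hard instances.

### 3.2 Lower bounds on the burn-in

By Theorem 1, the burn-in for (3) must grow with $D$. The next result shows that the growth is polynomial.

**Theorem 2.** *Let $D\ge2$, $\tau\ge1$ and $1\le N\le\tau\sqrt D/8$. There is a reversible chain on $D$ states, with mixing time at most $\tau$, that has the following property under the constant feature. For every estimator there are rewards with $|R|\le1$ and $\sigma_{\rm Mkv}>0$ such that*
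$$\mathbb E\|\widehat v-\bar v\|_\Pi^2\ge\tfrac12\|\bar v\|_\Pi^2+\frac{\sigma^2_{\rm Mkv}}{8\tau}.$$

The proof is in Section 5.3. It follows that (3) forces $C\ge N/(8\tau)$, which is of order $\sqrt D$ at the end of the stated range. Measured against the benchmark, the whole trajectory is worth only $8\tau$ transitions.

We turn to the second term of (1), which equals $\tau\kappa$.

**Theorem 3.** *Let $1\le\Lambda\le\frac1{2(1-\gamma)}$, $\kappa_0\ge\frac{25\Lambda}{1-\gamma}$ and $\tau\le N\le\frac{\tau\kappa_0}{600\Lambda^2}$. There are two instances with $D=8$, $d=1$, mixing time at most $\tau$, $\kappa\le\kappa_0$, $\sigma_{\rm Mkv}>0$ and $\bar v=v^*$ such that every estimator satisfies, on one of them,*
$$\mathbb E\|\widehat v-\bar v\|_\Pi^2\ge\tfrac12\|\bar v\|_\Pi^2+\frac{\Lambda^2}{1536}\cdot\frac{\sigma^2_{\rm Mkv}}N .$$

The proof is in Section 5.4. Given $C\ge1$, choose $\Lambda=40\sqrt C$. When $\gamma$ is close to one and $\varsigma^2/\mu$ exceeds a constant multiple of $1-\gamma$, the guarantee (3) then needs a burn-in of order $\tau\varsigma^2/(C(1-\gamma)^2\mu)$. This statement is about the parameter $\varsigma$ of (2); the hard feature has rare large values.

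## 4 Algorithms that match the lower bounds

### 4.1 A warm-up: two ways to weight a trajectory

Fix $\alpha\in(0,1/4]$ and a stationary block $s_0,\dots,s_n$. Each rule below assigns weights $w_0,\dots,w_{n-1}$ to its transitions.

- **Taper.** Let $q=\lceil\alpha n\rceil$ and $w_t=\dfrac{\min\{t+1,\,q,\,n-t\}}{q(n-q+1)}$.
- **Loop.** Let $q=\lfloor\alpha^2n\rfloor$. Find the lexicographically first pair $(a,b)$ with $a\le q$, $b\ge n-q$ and $s_a=s_b$. Put $w_t=1/(b-a)$ for $a\le t<b$, and $w_t=0$ otherwise. If no such pair exists, the rule *fails* and all weights are zero.

The weights sum to one unless the loop rule fails.

**Proposition 1.** *Suppose the mixing time is at most $\tau$, and let $f$ have mean zero.*

*(a) The taper satisfies*
$$\mathbb E\Big\|\sum_tw_tf_t\Big\|_2^2\le\frac{\sigma^2_{\rm Mkv}(f)}{(1-\alpha)n}+\frac{484}\alpha\,\sigma^2_{\rm iid}(f)\Big(\frac\tau n\Big)^3 .$$

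*(b) The loop rule fails with probability at most $46\tau/(\alpha^2n\|\pi\|_2)$, and satisfies*
$$\mathbb E\Big\|\sum_tw_tf_t\Big\|_2^2\le(1+6\alpha)^2\,\frac{\sigma^2_{\rm Mkv}(f)}n .$$

*(c) Both rules satisfy $\mathbb E\|\sum_tw_tf_t\|_2^2\le100\,\tau\,\sigma^2_{\rm iid}(f)/n$.*

The proof is in Section 5.5.

Note that $1/\|\pi\|_2\le\sqrt D$. For the constant feature, take $\alpha=1/4$ and output the loop average of $R/(1-\gamma)$, or the initial point if the rule fails. This estimator satisfies (3) with $C=7$ once $N\ge1472\,\tau\sqrt D$. Hence the threshold in Theorem 2 is sharp up to a universal constant. By comparison, the mean return time to a fixed state is $D$ when $\pi$ is uniform.

### 4.2 Reweighted variance-reduced temporal difference learning

For general features we follow the epoch structure of LLP and insert the new weights in the recentering step. The inner loop uses plain mini-batch TD steps. The fact that their stepsize need not shrink with $1-\gamma$ is known; see Samsonov et al. (2024).

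> **Algorithm 1.** Input: $\widehat\theta_0=\theta^0$, a weighting rule, and positive integers $K,T,m,n_0,N_1,\dots,N_K$. Blocks are read from the trajectory in order, and $n_0$ transitions are discarded between consecutive blocks.
>
> For $k=1,\dots,K$:
> 1. Set $\theta_1=\widetilde\theta=\widehat\theta_{k-1}$. Read a block of $N_k$ transitions and form $\widehat g=\sum_tw_t\,\widetilde g(\widetilde\theta,\xi_t)$.
> 2. For $t=1,\dots,T$, read a block of $m$ transitions, let $\widetilde g_t$ be the uniform average of $\widetilde g$ over it, and set
> $$\theta_{t+1}=\theta_t-\tfrac1{2\beta}\big(\widetilde g_t(\theta_t)-\widetilde g_t(\widetilde\theta)+\widehat g\big).$$
> 3. Set $\widehat\theta_k=\frac1T\sum_{t=1}^T\theta_t$.

**Theorem 4.** *Suppose the mixing time is at most $\tau$. Fix $\alpha\in(0,1/4]$ and positive integers $K$ and $N$. Assume that*
$$T\ge\frac{32\beta}{\alpha^6(1-\gamma)\mu},\qquad m\ge\frac{240\,\tau\varsigma^2}{\alpha^6(1-\gamma)\beta},\qquad n_0\ge\tau\Big\lceil\log_2\frac{K(T+1)}{\alpha\min_s\pi_s}\Big\rceil,$$
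*and $N_k\ge\max\{\alpha^{K-k}N,\ 6400\,\alpha^{-6}\tau\kappa\}$ for all $k$.*

*(a) With the taper,*
$$\mathbb E\|\widehat v_K-\bar v\|_\Pi^2\le2^{-K}\|v^0-\bar v\|_\Pi^2+(1+c\alpha)\frac{\sigma^2_{\rm Mkv}}N+\frac c\alpha\,\sigma^2_{\rm iid}\Big(\frac\tau N\Big)^3 .$$

*(b) With the loop rule, if also $N_k\ge6400\,\alpha^{-8}\tau/\|\pi\|_2$ for all $k$, then*
$$\mathbb E\|\widehat v_K-\bar v\|_\Pi^2\le2^{-K}\|v^0-\bar v\|_\Pi^2+(1+c\alpha)\frac{\sigma^2_{\rm Mkv}}N .$$

The proof is in Section 5.6.

With the smallest admissible parameters, the algorithm reads at most $N/(1-\alpha)$ transitions plus a number that does not depend on $N$. Take $\alpha=1/4$ and the better of the two rules. Up to logarithmic factors, the trajectory length needed for error $\epsilon$ is then

$$
\underbrace{\frac{\tau\beta}{(1-\gamma)\mu}}_{\text{deterministic error}}+\underbrace{\frac{\tau\varsigma^2}{(1-\gamma)^2\mu}+\tau\min\Big\{\Big(\frac{\sigma^2_{\rm iid}}\epsilon\Big)^{1/3},\sqrt D\Big\}+\frac{\sigma^2_{\rm Mkv}}\epsilon}_{\text{stochastic error}} .\tag{5}
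$$

**Relation to the lower bounds.** Theorem 3 shows that the first stochastic term is needed. Theorem 1 accounts for the last term, and for the cube root when $D$ is unrestricted. Theorem 2 accounts for $\sqrt D$ when $\sigma_{\rm iid}$ is unrestricted.

**Relation to VRFTD.** The number of updates is $O\big(\frac\beta{(1-\gamma)\mu}\log\frac{\|v^0-\bar v\|_\Pi^2}\epsilon\big)$, as for VRFTD. The taper needs no extra memory. The loop rule must store the start of each recentering block and compare state identities.

## 5 Proofs

### 5.1 Supporting lemmas

In Lemmas 1 and 2, the mixing time is at most $\tau$ and $f$ has mean zero. We write $\bar f(s)=\mathbb E[f(s,s')\mid s]$ and $\rho_k=\mathbb E\langle f_0,f_k\rangle$.

**Lemma 1.** *We have $\sigma^2_{\rm Mkv}(f)\le15\tau\sigma^2_{\rm iid}(f)$. For deterministic, finitely supported weights $(w_t)_{t\in\mathbb Z}$,*
$$\mathbb E\Big\|\sum_tw_tf_t\Big\|_2^2\le15\tau\,\sigma^2_{\rm iid}(f)\,\|w\|_2^2,\tag{6}$$
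$$\mathbb E\Big\|\sum_tw_tf_t\Big\|_2^2\le\sigma^2_{\rm Mkv}(f)\,\|w\|_2^2+136\,\tau^3\sigma^2_{\rm iid}(f)\sum_t(w_{t+1}-w_t)^2 .\tag{7}$$

*Proof.* Since $\bar f$ has mean zero, the Cauchy–Schwarz inequality gives
$$\|P^t\bar f(s)\|_2^2=\Big\|\sum_{x}(P^t(s,x)-\pi_x)\bar f(x)\Big\|_2^2\le2\mathsf d(t)\sum_x(P^t(s,x)+\pi_x)\|\bar f(x)\|_2^2 .$$
Averaging over $s\sim\pi$ yields
$$\mathbb E\|P^t\bar f(s)\|_2^2\le4\cdot2^{-\lfloor t/\tau\rfloor}\rho_0 .\tag{8}$$
Put $z=2^{-1/2}$. For $k\ge1$ we have $\rho_k=\mathbb E\langle f_0,P^{k-1}\bar f(s_1)\rangle$, so $|\rho_k|\le2z^{\lfloor(k-1)/\tau\rfloor}\rho_0$. Therefore
$$\sum_{k\in\mathbb Z}|\rho_k|\le\Big(1+\frac{4\tau}{1-z}\Big)\rho_0\le15\tau\rho_0,\qquad\sum_{k\ge1}k^2|\rho_k|\le2\tau^3\frac{1+z}{(1-z)^3}\rho_0\le136\tau^3\rho_0 .$$

The left side of (6) equals $\sum_k\rho_k\sum_tw_tw_{t+k}$, so the first two claims follow. For (7), use
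$$\sum_tw_tw_{t+k}=\|w\|_2^2-\tfrac12\sum_t(w_{t+k}-w_t)^2\quad\text{and}\quad\sum_t(w_{t+k}-w_t)^2\le k^2\sum_t(w_{t+1}-w_t)^2.\qquad\square$$

**Lemma 2** (Gordin's decomposition)**.** *Adding a function of the form $u(s')-u(s)$ to $f$ does not change $\sigma_{\rm Mkv}(f)$. Moreover, $u$ can be chosen so that $f^\circ(s,s')=f(s,s')+u(s')-u(s)$ satisfies $\mathbb E[f^\circ\mid s]=0$ and $\mathbb E\|f^\circ\|_2^2=\sigma^2_{\rm Mkv}(f)$.*

*Proof.* We have $\sigma^2_{\rm Mkv}(f)=\lim_nn^{-1}\mathbb E\|\sum_{t<n}f_t\|_2^2$, and the added terms telescope to a bounded quantity. The choice $u=\sum_{t\ge0}P^t\bar f$ gives $\mathbb E[f^\circ\mid s]=\bar f+Pu-u=0$. The variables $f^\circ_t$ are then martingale differences, so $\sigma^2_{\rm Mkv}(f^\circ)=\mathbb E\|f^\circ\|_2^2$. $\square$

**Lemma 3.** *Consider two priors on instances with $d=1$ and a common value of $B$. Suppose that $\bar\theta=\Delta$ under one and $\bar\theta=-\Delta$ under the other. If the induced laws $\mathbb Q_\pm$ of the data satisfy ${\rm TV}(\mathbb Q_+,\mathbb Q_-)\le1/4$, then every estimator has, on some instance,*
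$$\mathbb E\|\widehat v-\bar v\|_\Pi^2\ge\tfrac34B\Delta^2=\tfrac12\|\bar v\|_\Pi^2+\tfrac14B\Delta^2 .$$

*Proof.* Integrate $\frac12(\widehat\theta-\Delta)^2+\frac12(\widehat\theta+\Delta)^2\ge\Delta^2$ against the measure $\min\{\mathbb Q_+,\mathbb Q_-\}$, whose mass is at least $3/4$. $\square$

### 5.2 Proof of Theorem 1

For the upper bound, use the tapered average of $R/(1-\gamma)$. Put $x=\nu/\sqrt N$, $y_0=\sigma(\tau/N)^{3/2}$ and $\alpha=\min\{1/4,y_0/x\}$. By (4) and Proposition 1(a), the mean squared error is at most
$$(1+2\alpha)x^2+484\,(4+x/y_0)\,y_0^2\le(x+243y_0)^2 .$$

For the lower bounds, we build a slowly varying potential that can imitate a shift in the mean reward.

**Step 1: The chain.** Let $L=\max\{1,\lfloor\tau/35\rfloor\}$, so that $\tau/70\le L\le N$. Choose $c_0=1/(64\sqrt{70})$, which ensures $\nu\le\sigma\sqrt L/64$. Let $H$ be a large integer. The states are the tuples
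$$(i,j,\ell,k)\qquad\text{with } i,j\in[H],\quad L\le\ell\le2L-1,\quad0\le k<\ell .$$
We view such a state as position $k$ on a *segment* of length $\ell$ from *hub* $i$ to hub $j$. If $k<\ell-1$, the chain increments $k$. Otherwise it moves to $(j,j',\ell',0)$, with $j'$ and $\ell'$ independent and uniform.

Each state with $k=0$ has $HL$ predecessors, and is reached from each with probability $1/(HL)$. Hence $P$ is doubly stochastic, and the uniform distribution $\pi$ on the $D\ge H^2L^2$ states is stationary.

We now bound the mixing time. If $L=1$, the chain is exactly uniform after $2\le\tau$ steps. Otherwise $\tau\ge35L$. Let $p_n$ be the probability that a new segment starts exactly $n$ steps after a given one starts. Then $p_n=\frac1L\sum_{\ell=L}^{2L-1}p_{n-\ell}$ for $n\ge1$.

Define $\phi_n=(1+(n\bmod L))/L^2\le1/L$. Any $L$ consecutive values of $\phi$ sum to at least $1/2$. Counting sums of one or two segment lengths gives $p_n\ge\phi_n$ for $L\le n<3L$. The recursion then gives:

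- $p_n\ge1/(2L)\ge\phi_n/2$ for $3L\le n<4L$;
- $p_n\ge1/(4L)$ for $4L\le n<5L$;
- $p_n\ge1/(4L)$ for $n\ge5L$, by induction.

From any state $s$, the next segment starts at a time $t_s<2L$. Both hubs of each later segment are uniform and independent of the lengths. Thus
$$P^{7L}\big(s,(i,j,\ell,k)\big)=\frac{p_{7L-k-t_s}}{H^2L}\ge\frac1{4H^2L^2}\ge\frac1{4D}.$$
By this Doeblin condition, $\mathsf d(35L)\le(3/4)^5<1/4$.

**Step 2: The rewards.** Let $\mathbb S_H=\{h\in\mathbb R^H:\sum_ih_i=0,\ \|h\|_2^2=H\}$. For $\theta\in\mathbb R$ and $h,\zeta\in\mathbb S_H$, let $R(s,s')=(1-\gamma)f(s)$, where
$$f(i,j,\ell,k)=\theta+\frac{\sigma L}2\cdot\frac{h_j-h_i}\ell+\frac{\nu\zeta_j}{\sqrt\ell}.$$
Then $\bar\theta=\theta$ and $\sigma_{\rm iid}\le\sigma/\sqrt2+\nu/\sqrt L\le\sigma$.

On every possible transition, the middle term equals $u(s')-u(s)$, where
$$u(i,j,\ell,k)=\frac{\sigma L}2\Big(h_i+\frac k\ell(h_j-h_i)\Big).$$
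By Lemma 2, it does not affect $\sigma_{\rm Mkv}$. Given the lengths, the last term contributes independent centered sums over different segments, with variance $\nu^2\ell$ for a complete segment of length $\ell$. Hence $\sigma_{\rm Mkv}=\nu$, and the instance belongs to $\mathcal C(\tau,\sigma,\nu)$.

**Step 3: Reduction to a Gaussian model.** Draw $\theta\sim\mathcal N(0,\Delta^2)$, and draw $h$ and $\zeta$ uniformly from $\mathbb S_H$, all independently. The state sequence is independent of these variables.

The sequence meets $J\le N/L+2\le3N/L$ segments. Let their hubs be $i_0,\dots,i_J$, their endpoints in time be $t_0<\dots<t_J$, and their lengths be $\ell_a=t_a-t_{a-1}$. Note that $t_J-t_0\le N+4L$. Given the states, the observed rewards are functions of
$$X_a=\theta\ell_a+\frac{\sigma L}2(h_{i_a}-h_{i_{a-1}})+\nu\sqrt{\ell_a}\,\zeta_{i_a},\qquad a\in[J].\tag{9}$$

Let $H\to\infty$. The hubs are distinct with probability tending to one. Any fixed number of coordinates of a uniform point of $\mathbb S_H$ converges in total variation to a standard Gaussian vector. This is the classical fact for spheres (Diaconis and Freedman, 1987), composed with the linear map $(I-\mathbf 1\mathbf 1^\top/H)^{1/2}\to I$.

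So, up to $o(1)$ in total variation for the joint law of $\theta$, the states and $X$, we may replace the $h_{i_a}$ and $\zeta_{i_a}$ in (9) by independent standard Gaussians.

**Step 4: The information in the Gaussian model.** Given the states, the model reads $X=\theta\boldsymbol\ell+GZ$. Here $\boldsymbol\ell=(\ell_a)_{a\in[J]}$, $Z$ is standard Gaussian, and $G$ has full row rank. The Fisher information for $\theta$ is
$$\mathcal I=\boldsymbol\ell^\top(GG^\top)^{-1}\boldsymbol\ell=\min\{\|z\|_2^2:Gz=\boldsymbol\ell\}.$$

Fix $n\in[J]$, and let the potential absorb the shift on the last $n$ segments. That is, give $z$ the $h$-coordinates $2(t_a-t_{J-n})_+/(\sigma L)$. Give it the $\zeta$-coordinates $\sqrt{\ell_a}/\nu$ for $a\le J-n$, and zero otherwise. Then $Gz=\boldsymbol\ell$. At most $n$ of the $h$-coordinates are nonzero, and each is at most $4n/\sigma$. We obtain
$$\mathcal I\le\frac{N+4L-nL}{\nu^2}+\frac{16n^3}{\sigma^2}\qquad\text{and}\qquad\mathcal I\le\frac{16J^3}{\sigma^2}.\tag{10}$$
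The second bound comes from $n=J$, and it also holds when $\nu=0$.

Recall that $x=\nu/\sqrt N$, and put $y=\sigma(L/N)^{3/2}$. We claim that
$$1/\mathcal I\ge V:=(x+y/300)^2 .\tag{11}$$
The second bound in (10) gives $1/\mathcal I\ge y^2/432\ge(y/21)^2$. This proves (11) if $y\ge42x$.

Now suppose $y<42x$. Let $n=\lfloor\sigma\sqrt L/(8\nu)\rfloor\ge8$, so that $16n^2/\sigma^2\le L/(4\nu^2)$. There are two cases.

- If $n\le J$, the first bound in (10) gives $\mathcal I\le(N-nL/4)/\nu^2$. Since $n\ge\sigma\sqrt L/(16\nu)$, we get $1/\mathcal I\ge x^2(1+\frac{nL}{4N})\ge x^2+xy/64$.
- If $n>J$, the second bound gives $\mathcal I\le JL/(4\nu^2)\le3N/(4\nu^2)$. Hence $1/\mathcal I\ge\frac43x^2\ge x^2+xy/126$.

In both cases (11) follows, because $V\le x^2+\big(\frac2{300}+\frac{42}{300^2}\big)xy\le x^2+xy/126$.

**Step 5: Conclusion.** In the Gaussian model, the posterior of $\theta$ is Gaussian with variance at least $V_\Delta=(1/V+1/\Delta^2)^{-1}$. For the truncated loss $\min\{(\widehat\theta-\theta)^2,Q\}$, the posterior mean is optimal. The Bayes risk is therefore at least $\mathbb E\min\{V_\Delta Z_0^2,Q\}$, where $Z_0\sim\mathcal N(0,1)$.

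This loss is bounded, so the bound transfers to the original model up to $o(1)$. Letting $H\to\infty$ and then $Q\to\infty$, the lower limit of the Bayes risk under squared loss is at least $V_\Delta$.

Sending $\Delta\to\infty$ proves (a), with $c_1=70^{-3/2}/300$. For (b), take $\Delta^2=V/3$. The prior mean of $\|\bar v\|_\Pi^2$ is $\Delta^2$, and $V_\Delta-\Delta^2/2=V/12$. $\square$

*Remark.* On these instances with $\nu=0$, LSTD is the uniform average of $f$, and its error is $(u(s_N)-u(s_0))/N$. If $N\ge4L$, the four hubs involved are independent. Its mean squared error is then at least $\sigma^2L^2/(4N^2)$.

### 5.3 Proof of Theorem 2

Let $p=\min\{1,2/\tau\}$. At each step, the chain redraws its state uniformly from $[D]$ with probability $p$, and otherwise stays put. It is reversible, and $\mathsf d(\tau)\le(1-p)^\tau\le e^{-2}$. The indicators $\mathbb I\{s_t\ne s_{t+1}\}$ are independent, with mean $q=p(1-1/D)\ge1/(2\tau)$.

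Put $\Delta=q/(100N^2)$. For $\theta=\pm\Delta$ and $h\in[-\frac14,\frac14]^D$, let $R=(1-\gamma)f$, where
$$f(s,s')=\frac\theta q\,\mathbb I\{s\ne s'\}+h_{s'}-h_s .$$
Then $|R|\le1$ and $\bar\theta=\theta$. By Lemma 2,
$$0<\sigma^2_{\rm Mkv}=\Delta^2(1-q)/q\le2\tau\Delta^2 .$$

Under both priors, let $h$ be uniform on the cube. Let $J\sim{\rm Bin}(N,p)$ be the number of redraws, and let $i_0,\dots,i_J$ be the initial state and the redrawn states. Since $Np\le\sqrt D/4$, two of them coincide with probability at most
$$\frac1D\,\mathbb E\binom{J+1}2\le\frac{(Np)^2/2+Np}D\le\frac1{32}+\frac1{4\sqrt2}<0.21 .$$

Condition on a realization in which they are all distinct. The rewards are then functions of $Y_a=h_{i_a}+a\theta/q$, since $f$ equals $Y_a-Y_{a-1}$ at the $a$-th move and zero at other times. The $Y_a$ are independent, and each is uniform on an interval of length $1/2$. Changing the sign of $\theta$ shifts $Y_a$ by $2a\Delta/q$.

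The conditional total variation distance is therefore at most $\sum_{a\le N}4a\Delta/q\le0.04$, and the overall distance is at most $1/4$. Lemma 3 and the bound $\Delta^2/4\ge\sigma^2_{\rm Mkv}/(8\tau)$ complete the proof. $\square$

### 5.4 Proof of Theorem 3

Write $\lambda=1-\gamma$, and set
$$p=\min\{1,2/\tau\},\qquad q=\frac{25\Lambda^2}{\kappa_0},\qquad a=\sqrt{\frac{\Lambda\lambda}q},\qquad\delta=\frac1{16\sqrt N}.$$
The hypotheses give $q\le\Lambda\lambda\le1/2$, so $a\ge1$.

A state is a triple $(z,x,y)\in\{0,1\}\times\{\pm1\}^2$, and the three coordinates evolve independently.

- The bit $z$ is redrawn from ${\rm Bernoulli}(q)$ with probability $p$, and is otherwise kept.
- The sign $x$ is redrawn at every step with mean zero.
- The sign $y$ is redrawn at every step with mean $\lambda\theta$, where $\theta=\pm\delta/\lambda$ indexes the two instances.

As before, $\mathsf d(\tau)\le(1-p)^\tau\le e^{-2}$. With $u=azx$, and with primes marking the next state, define
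$$\psi=1+u,\qquad R=y'+\theta(u-\gamma u').$$

**Parameters.** We have $\theta(\psi-\gamma\psi')-R=\lambda\theta-y'$, which has conditional mean zero. Hence $v^*=\bar v=\theta\psi$, and the $\varphi_t$ are martingale differences. Also $B=1+\Lambda\lambda\le3/2$ and $A=B-\gamma=(1+\Lambda)\lambda$. Thus
$$0<\sigma^2_{\rm Mkv}=\frac{B^2(1-\delta^2)}{A^2}\le\frac{3B}{2\Lambda^2\lambda^2}.\tag{12}$$

Next,
$$|\psi(\psi-\gamma\psi')-\lambda|=|\lambda u+(1+u)(u-\gamma u')|\le3a^2z+2a^2z' .$$
So the variance of $\psi(\psi-\gamma\psi')$ is at most $25a^4q$. Since $\mu=B\ge1$, condition (2) holds with $\kappa\le25a^4q/\lambda^2=\kappa_0$.

**Indistinguishability.** The process $(z_t,x_t)$ has the same law in both instances. The probability that $z_t=1$ for some $t\le N$ is at most $q(1+Np)\le3qN/\tau\le1/8$.

Outside this event, the data depend on $\theta$ only through the signs $y_0,\dots,y_N$. For one sign, the squared Hellinger distance is $2-2\sqrt{1-\delta^2}\le2\delta^2$. The total variation distance for all the signs is therefore at most $\delta\sqrt{2(N+1)}\le1/8$.

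Lemma 3 now applies with $\Delta=\delta/\lambda$. By (12),
$$\tfrac14B\Delta^2=\frac B{1024N\lambda^2}\ge\frac{\Lambda^2\sigma^2_{\rm Mkv}}{1536N}.\qquad\square$$

### 5.5 Proof of Proposition 1

**(a)** The taper is the convolution of the uniform distributions on $q$ and on $n-q+1\ge(1-\alpha)n$ consecutive integers. Hence $\|w\|_2^2\le\max_tw_t\le1/((1-\alpha)n)$.

Extended by zero, $w$ has $2q$ nonzero increments, each of size $1/(q(n-q+1))$. Therefore
$$\sum_t(w_{t+1}-w_t)^2\le\frac2{\alpha(1-\alpha)^2n^3}\le\frac{32}{9\alpha n^3}.$$
The claim follows from (7).

**(b)** Let $S_t=\sum_{i<t}f^\circ_i$ be the martingale from Lemma 2, so that $\mathbb E\|S_t\|_2^2=t\sigma^2_{\rm Mkv}(f)$. If $s_a=s_b$, the potential cancels and $\sum_{a\le t<b}f_t=S_b-S_a$. Whichever pair is selected, and also when the rule fails,
$$\Big\|\sum_tw_tf_t\Big\|_2\le\frac1{n-2q}\Big(\|S_{n-q}\|_2+\max_{t\le q}\|S_t\|_2+\max_{n-q\le t\le n}\|S_t-S_{n-q}\|_2\Big).$$
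By Doob's inequality, each maximum has $L^2$ norm at most $2\sqrt q\,\sigma_{\rm Mkv}(f)$. So the $L^2$ norm of the left side is at most
$$\frac{1+4\alpha}{1-2\alpha^2}\cdot\frac{\sigma_{\rm Mkv}(f)}{\sqrt n}\le(1+6\alpha)\frac{\sigma_{\rm Mkv}(f)}{\sqrt n}.$$

It remains to bound the failure probability. Consider the windows $(s_0,\dots,s_q)$ and $(s_{n-q},\dots,s_n)$. Their joint law is within $\mathsf d(n-2q)\le2^{-\lfloor n/(2\tau)\rfloor}\le4\tau/n$ of that of two independent stationary windows.

For independent windows, let $\widehat\pi$ and $\widehat\pi'$ be the empirical distributions of the states, and put $Z=\langle\widehat\pi,\widehat\pi'\rangle$. The rule fails exactly when $Z=0$. By (6), the covariance matrix $\Gamma$ of $\widehat\pi$ satisfies $0\preceq\Gamma\preceq\omega\Pi$, where $\omega=15\tau/(\alpha^2n)$. Hence $\mathbb EZ=\|\pi\|_2^2$ and
$${\rm Var}\,Z=2\pi^\top\Gamma\pi+{\rm tr}(\Gamma^2)\le2\omega\|\pi\|_2^3+\omega^2\|\pi\|_2^2 .$$

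With $y=\omega/\|\pi\|_2$, Chebyshev's inequality gives $\mathbb P(Z=0)\le\min\{1,2y+y^2\}\le3y$. Adding $4\tau/n\le\tau/(\alpha^2n\|\pi\|_2)$ proves the claim.

**(c)** For the taper, use (6) and the bound on $\|w\|_2^2$ above. For the loop rule, use part (b) and $\sigma^2_{\rm Mkv}(f)\le15\tau\sigma^2_{\rm iid}(f)$. $\square$

### 5.6 Proof of Theorem 4

**Step 1: Independent blocks.** We use a multiplicative form of the blocking argument (cf. Yu, 1994). The algorithm reads $J=K(T+1)$ blocks of deterministic lengths. By the choice of $n_0$,
$$P^{n_0}(s,s')\le\pi_{s'}+\mathsf d(n_0)\le(1+\alpha/J)\,\pi_{s'} .$$
So the joint law of the blocks has density at most $e^\alpha$ with respect to the law of independent stationary blocks. We analyze the latter model, and multiply the mean squared error by $e^\alpha$ at the end.

Let $e_k=(\mathbb E\|\widehat\theta_k-\bar\theta\|_B^2)^{1/2}$, and define $U(n)\ge0$ by
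$$U(n)^2=(1+6\alpha)^2\frac{\sigma^2_{\rm Mkv}}n+\frac{484}\alpha\,\sigma^2_{\rm iid}\Big(\frac\tau n\Big)^3 .$$
The second term is omitted for the loop rule.

**Step 2: The recentered target.** In epoch $k$, put $\underline\theta=\widetilde\theta-A^{-1}\widehat g$ and
$$\chi(\xi)=B^{1/2}A^{-1}\big(\widetilde g(\widetilde\theta,\xi)-\widetilde g(\bar\theta,\xi)-g(\widetilde\theta)\big).$$
Then
$$B^{1/2}(\underline\theta-\bar\theta)=\Big(1-\sum_tw_t\Big)B^{1/2}(\widetilde\theta-\bar\theta)-\sum_tw_t\chi_t-\sum_tw_t\varphi_t .$$
The block is independent of $\widetilde\theta$. We bound the three terms in $L^2$.

- The first term vanishes unless the loop rule fails. By Proposition 1(b), failure has probability at most $\alpha^6/64$. So this term has norm at most $\alpha^3e_{k-1}/8$.
- Given $\widetilde\theta$, the function $\chi$ has mean zero. We have $\|B^{1/2}A^{-1}\|_2\le1/((1-\gamma)\sqrt\mu)$, so (2) gives $\sigma^2_{\rm iid}(\chi)\le\kappa\|\widetilde\theta-\bar\theta\|_B^2$. By Proposition 1(c), the second term has norm at most $10\sqrt{\tau\kappa/N_k}\,e_{k-1}\le\alpha^3e_{k-1}/8$.
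- By Proposition 1(a) or (b), the third term has norm at most $U(N_k)$.

Therefore
$$\big(\mathbb E\|\underline\theta-\bar\theta\|_B^2\big)^{1/2}\le\tfrac14\alpha^3e_{k-1}+U(N_k).\tag{13}$$

**Step 3: The inner loop.** Since $\|M\|_2\le\gamma$, every $x\in\mathbb R^d$ satisfies
$$\langle Ax,x\rangle\ge(1-\gamma)\|x\|_B^2,\qquad\|Ax\|_2^2\le\beta\|(I-M)B^{1/2}x\|_2^2\le2\beta\langle Ax,x\rangle .$$
With $\eta=1/(2\beta)$, it follows that $\|x-\eta Ax\|_2^2\le\|x\|_2^2-\eta(1-\gamma)\|x\|_B^2$.

Condition on $\widetilde\theta$ and $\widehat g$, and let $x_t=\theta_t-\underline\theta$. Given the past, the update direction at step $t$ has mean $Ax_t$. By (2) and (6), its variance is at most $15\tau\varsigma^2\|x_t-x_1\|_B^2/m$. With $\varrho=\alpha^6/16$, the condition on $m$ gives
$$\mathbb E\|x_{t+1}\|_2^2\le\mathbb E\|x_t\|_2^2-\eta(1-\gamma)\big[(1-\varrho)\,\mathbb E\|x_t\|_B^2-\varrho\|x_1\|_B^2\big].$$

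The condition on $T$ gives $\|x_1\|_2^2\le\|x_1\|_B^2/\mu\le T\eta(1-\gamma)\varrho\|x_1\|_B^2$. Summing over $t\in[T]$ and applying Jensen's inequality yields
$$\mathbb E\|\widehat\theta_k-\underline\theta\|_B^2\le\frac{2\varrho}{1-\varrho}\|x_1\|_B^2\le\frac{\alpha^6}4\|\widetilde\theta-\underline\theta\|_B^2 .\tag{14}$$

**Step 4: Recursion.** Combining (13) and (14) by the triangle inequality in $L^2$ gives
$$e_k\le\tfrac12\alpha^3e_{k-1}+\big(1+\tfrac12\alpha^3\big)\big(\tfrac14\alpha^3e_{k-1}+U(N_k)\big)\le\alpha^3e_{k-1}+(1+\alpha)U(N_k).$$
Since $N_{K-j}\ge\alpha^jN$, we have $U(N_{K-j})\le\alpha^{-3j/2}U(N)$. Unrolling the recursion,
$$e_K\le\alpha^{3K}e_0+\frac{1+\alpha}{1-\alpha}\,U(N).$$

Now square this bound using $(a+b)^2\le(1+1/\alpha)a^2+(1+\alpha)b^2$, and multiply by $e^\alpha$. The coefficient of $e_0^2$ is at most $2^{-K}$. The coefficient of $U(N)^2$ is $1+O(\alpha)$, uniformly over $\alpha\le1/4$. This proves both parts. $\square$

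## 6 Discussion

We examined the two higher-order stochastic terms in the Markovian guarantee of LLP. The burn-in term $\tau\varsigma^2/((1-\gamma)^2\mu)$ is necessary in the range of Theorem 3. The remainder improves from $(\tau/N)^2$ to $(\tau/N)^3$, and no further. Removing it altogether takes a trajectory of length of order $\tau\sqrt D$ in the worst case.

Theorems 1 and 2 concern the estimation of $\bar v$, which is also the target of the local minimax benchmarks. Their instances are misspecified, and (8) gives $\|\bar v-v^*\|_\Pi\le7(1-\gamma)\tau\sigma_{\rm iid}$ for them. The lower bounds do not depend on $\gamma$, so they carry over to oracle inequalities for $v^*$ as $\gamma\to1$ with the other parameters fixed. For moderate $\gamma$, the approximation error can dominate, and we make no such claim.

Two questions remain open. First, we showed that each branch of the minimum in (5) is sharp when the other parameter is unrestricted. We have not determined the minimax risk when $D$ and $\sigma_{\rm iid}$ are constrained together. Second, we have not optimized the logarithmic factors or the factor $\tau$ in the deterministic term.
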